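# A short proof of global convergence for a non-monotone algorithm on closed sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Francisco, Viloche Bazán and Weber Mendonça introduced a non-monotone regularization algorithm for minimizing a continuously differentiable function on a closed set. They proved that its accumulation points are stationary, and that the iterates converge if the initial level set contains finitely many stationary points. We derive both assertions from one inequality, obtained by adding the two tests that the algorithm performs. We keep their assumptions of a bounded level set, bounded model matrices, uniformly positive definite regularization matrices and averaging weights bounded away from one. Their assumption of a Lipschitz continuous gradient is not needed.

*Keywords:* Non-monotone algorithm; Closed sets; Global convergence; Bouligand stationarity

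## 1. Introduction

Constraints on orthogonality, rank or sparsity lead to feasible sets that are not convex and may not be smooth. It is therefore useful to have a convergence theory for the problem

$$
\begin{aligned}\text{minimize}\quad & f(x)\\ \text{s.t.}\quad & x\in\Gamma,\end{aligned}\tag{1}
$$

in which $\Gamma\subseteq\mathbb R^n$ is only required to be closed, and $f$ is continuously differentiable on an open convex set $\widehat\Gamma\supseteq\Gamma$.

Martínez and Santos [6] treated (1) by a trust-region method. Francisco and Viloche Bazán [2] combined regularized quadratic models with the non-monotone rule of Grippo et al. [4]. Francisco, Viloche Bazán and Weber Mendonça [3] then replaced that rule by the averaging rule of Zhang and Hager [12]. Their algorithm admits indefinite model matrices and inexact subproblem solutions, and its global convergence theorem [3, Theorem 7] is the subject of this paper.

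The analysis in [3] starts with six lemmas. It then extracts convergent subsequences of the matrices, forms a limiting subproblem, takes a minimizer of that subproblem and shows that the accumulation point is also a minimizer. For convergence of the whole sequence it refers to an argument in [8].

More recent work concerns projected and proximal gradient methods. The shortest proof we know of a comparable stationarity statement is that of Pauwels [9, Lemma 3 and Theorem 4], for the monotone method with a constant step (see also [10]). It uses Lipschitz continuity of the gradient to show that the steps vanish, and then the closed graph of the proximal map to obtain a fixed point. The averaging rule with backtracking is analyzed by De Marchi [1], Olikier and Waldspurger [7], and Lapucci and Scuppa [5]. These analyses use exact solutions of subproblems whose Hessian is a multiple of the identity, so they do not cover the algorithm of [3]. General matrices are allowed by vom Dahl et al. [11], but their method is monotone and computes a stationary point of each subproblem.

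Our proof adds the inexactness test to the acceptance test. For the quadratic model $Q_k$ at the iterate $x_k$, this gives

$$
c\,\|x_{k+1}-x_k\|^2\le \mu\,Q_k(y)+e_k\qquad\text{for all } y\in\Gamma,
$$

where $c,\mu>0$ are constants and $e_k\to0$. Holding $y$ fixed proves stationarity. Taking $y=x_k$ shows that the steps vanish, which gives convergence when there are finitely many stationary points.

Compared with [3], the proof has no analysis of rejected steps, no limits of matrices and no limiting subproblem. Compared with [9], it needs no continuity property of a solution map, and stationarity does not depend on the steps tending to zero. Unlike both, it uses no Lipschitz constant and no Taylor estimate for $f$.

The ingredients have precedents. The monotonicity of the averaged values comes from [12]. Evaluating the models at a fixed feasible point occurs in [3], where the point minimizes the limiting model, and in the usual proof that the proximal map is closed [9, Lemma 3]. The final step is the finite case of Ostrowski's argument on limit sets (see [8]). Our contribution is to show that these suffice once the comparison point $y$ is left free. No result from these works is assumed.

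Section 2 states the algorithm, and Section 3 contains the complete proof. Section 4 is a supplement, which shows that the theorem survives a weakening of the boundedness assumption of [3], still without Lipschitz continuity. Conclusions are given in Section 5.

As for notation, $g=\nabla f$, the Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $\|\cdot\|_F$ is the Frobenius norm. The Bouligand cone $\mathcal B_\Gamma(x)$ at $x\in\Gamma$ consists of the vectors $d$ for which there are $t_j\downarrow0$ and $d_j\to d$ with $x+t_jd_j\in\Gamma$. As in [3], $x$ is *stationary* for (1) if $\langle g(x),d\rangle\ge0$ for all $d\in\mathcal B_\Gamma(x)$.

## 2. Model algorithm

Given $x_k\in\Gamma$, symmetric matrices $A$ and $B$, and $\rho>0$, the method of [3] uses the two models

$$
\begin{aligned}
\Phi_k(x)&=\langle g(x_k),x-x_k\rangle+\tfrac12(x-x_k)^TB(x-x_k),\\
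Q_k(x)&=\Phi_k(x)+\tfrac{\rho}{2}(x-x_k)^TA(x-x_k).
\end{aligned}\tag{2}
$$

Trial values of $f$ are compared with a weighted mean $C_k$ of $f(x_0),\dots,f(x_k)$, defined by $q_0=1$, $C_0=f(x_0)$ and

$$
q_{k+1}=\eta_kq_k+1,\qquad C_{k+1}=\frac{\eta_kq_kC_k+f(x_{k+1})}{q_{k+1}}.\tag{3}
$$

**Algorithm 1** ([3]). The data are $x_0\in\Gamma$, $\mu\in(0,1]$, $\delta\in(0,1)$, $0<\rho_a\le\rho_b<\infty$, $1<\zeta_1\le\zeta_2<\infty$ and $0\le\eta_{min}\le\eta_{max}\le1$. Start with $k=0$.

**Step 1.** Select $\rho\ge\rho_a$.

**Step 2.** Select a symmetric positive definite $A$. Take any symmetric $B$ if $\rho<\rho_b$, and $B=\rho I$ if $\rho\ge\rho_b$.

**Step 3.** Form the models (2), and denote by $\bar x_k$ a global minimizer of $Q_k$ on $\Gamma$.

**Step 4.** Find $x_k^+\in\Gamma$ with

$$
Q_k(x_k^+)\le\mu\,Q_k(\bar x_k).\tag{4}
$$

Stop if $Q_k(x_k^+)=0$.

**Step 5.** If

$$
f(x_k^+)\le C_k+\delta\,\Phi_k(x_k^+),\tag{5}
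$$

accept the trial: put $x_{k+1}=x_k^+$ and $(\rho_k,A_k,B_k)=(\rho,A,B)$, apply (3) with some $\eta_k\in[\eta_{min},\eta_{max}]$, increase $k$ by one and return to Step 1. Otherwise reject it: replace $\rho$ by a number in $[\zeta_1\rho,\zeta_2\rho]$ and return to Step 2.

As in [3], the subproblems of Step 3 are understood to have solutions. If the algorithm stops, then (4) shows that $x_k$ minimizes $Q_k$ on $\Gamma$, so $x_k$ is stationary because $\nabla Q_k(x_k)=g(x_k)$. The convergence theorem concerns infinite sequences $\{x_k\}$.

## 3. Convergence analysis

In this section $\{x_k\}$ is an infinite sequence generated by Algorithm 1, and $\Phi_k$, $Q_k$ are the models of the accepted trial. We use the first three assumptions of [3]:

**A1.** The level set $\Gamma^0=\{x\in\Gamma\mid f(x)\le f(x_0)\}$ is bounded, and hence compact.

**A2.** There is $M$ such that $\|A\|_F\le M$ and $\|B\|_F\le M$ for all matrices chosen at Step 2.

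**A3.** There is $\gamma>0$ such that $x^TAx\ge\gamma\|x\|^2$ for all $x\in\mathbb R^n$ and all $A$ chosen at Step 2.

The fourth assumption of [3], that $g$ is Lipschitz continuous on $\widehat\Gamma$, is not made. We first establish the inequality announced in the introduction.

**Lemma 1.** *Assume A1, A3 and $\eta_{max}<1$, and put $e_k=(C_k-f(x_{k+1}))/\delta$. Then*

$$
\frac{\gamma\rho_a}{2}\|x_{k+1}-x_k\|^2\le\mu\,Q_k(y)+e_k\qquad\text{for all }y\in\Gamma.\tag{6}
$$

*Moreover, $\{x_k\}\subseteq\Gamma^0$ and $e_k\to0$.*

**Proof.** By (2), A3 and $\rho_k\ge\rho_a$, the left side of (6) is at most $Q_k(x_{k+1})-\Phi_k(x_{k+1})$. Test (4) gives $Q_k(x_{k+1})\le\mu Q_k(y)$, and test (5) gives $-\Phi_k(x_{k+1})\le e_k$. Adding them proves (6).

The choice $y=x_k$ shows that $e_k\ge0$, and (3) can be written as

$$
\delta e_k=q_{k+1}(C_k-C_{k+1}).\tag{7}
$$

Hence $f(x_{k+1})\le C_k\le\dots\le C_0=f(x_0)$, so the iterates lie in $\Gamma^0$. The means $C_k$ are non-increasing and bounded below by $\min_{\Gamma^0}f$, so $C_k-C_{k+1}\to0$. Since $q_k\le1/(1-\eta_{max})$ by induction, (7) gives $e_k\to0$. □

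The following statement contains [3, Theorem 7].

**Theorem 2.** *Assume A1–A3 and $\eta_{max}<1$. Then every accumulation point of $\{x_k\}$ is stationary for (1). If $\Gamma^0$ contains only finitely many stationary points, then $\{x_k\}$ converges.*

**Proof.** At Step 2 either $\rho_k<\rho_b$ or $B_k=\rho_kI$, so A2 gives $\rho_k\le\max\{\rho_b,M\}$. Thus $\|B_k+\rho_kA_k\|_F\le2\kappa$ for a constant $\kappa$, and (6) yields

$$
-e_k/\mu\le Q_k(y)\le\langle g(x_k),y-x_k\rangle+\kappa\|y-x_k\|^2\qquad\text{for all }y\in\Gamma.
$$

Let $x^*$ be an accumulation point. Keeping $y$ fixed and passing to the limit along a subsequence that converges to $x^*$, we get

$$
0\le\langle g(x^*),y-x^*\rangle+\kappa\|y-x^*\|^2\qquad\text{for all }y\in\Gamma.\tag{8}
$$

For $d\in\mathcal B_\Gamma(x^*)$, insert $y=x^*+t_jd_j$, divide by $t_j$ and let $j\to\infty$. This gives $\langle g(x^*),d\rangle\ge0$, so $x^*$ is stationary.

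Now suppose that the set $S$ of stationary points in $\Gamma^0$ is finite, and let $z_k$ be a point of $S$ nearest to $x_k$. The iterates lie in the compact set $\Gamma^0$ and accumulate only in $S$, so $\|x_k-z_k\|\to0$. Inequality (6) with $y=x_k$ gives $\|x_{k+1}-x_k\|\to0$. Therefore $\|z_{k+1}-z_k\|\to0$. As $S$ is finite, $z_k$ is eventually constant, and $x_k$ converges to that constant. □

**Remark 1.** Inequality (8) says that $-g(x^*)$ is a proximal normal to $\Gamma$ at $x^*$, which is in general stronger than Bouligand stationarity. For projected gradient methods this conclusion appears in [7,9,10].

**Remark 2.** The argument also recovers the result of [3, Remark 2] for $\eta_{max}=1$. In that case $q_{k+1}\le k+2$, so (7) gives $\sum_k e_k/(k+2)<\infty$ and hence $\liminf_k e_k=0$. Passing to the limit along a subsequence on which $e_k\to0$ and $x_k$ converges, we find that under A1–A3 at least one accumulation point is stationary.

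## 4. A weaker boundedness assumption

Assumption A2, as stated in [3], applies to every matrix of Step 2, including $B=\rho I$. That is how we bounded $\rho_k$. One may prefer to restrict only the choices that the user makes freely:

**A2′.** There is $M$ such that $\rho\le M$ at Step 1, $\|A\|_F\le M$ at Step 2, and $\|B\|_F\le M$ whenever $\rho<\rho_b$.

Some restriction at Step 1 is necessary. For example, take $f(x)=x$, $\Gamma=[0,2]$, $x_0=2$ and $A=\mu=\rho_a=\rho_b=1$. Selecting $\rho=2^k$ at iteration $k$ produces $x_k=1+2^{-k}$, whose limit is not stationary.

Under A2′ we have to consider rejected trials, so $\Phi_k$ and $Q_k$ now denote the models of the trial in question. By (2) and (4), every trial satisfies

$$
\Phi_k(x_k^+)\le\mu\,Q_k(y)\quad\text{for all }y\in\Gamma,\qquad\text{and in particular}\quad\Phi_k(x_k^+)\le0.\tag{9}
$$

An accepted trial therefore has $f(x_{k+1})\le C_k$, and then $f(x_{k+1})\le C_{k+1}$ by (3). Thus $f(x_k)\le C_k$ for all $k$, and a rejected trial satisfies

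$$
\delta\,\Phi_k(x_k^+)<f(x_k^+)-f(x_k).\tag{10}
$$

Suppose first that $g$ has a Lipschitz constant $L_f$ on $\widehat\Gamma$, as in [3]. For $\rho\ge\max\{\rho_b,L_f\}$, integrating $g$ along the segment from $x_k$ to $x_k^+$ bounds the right side of (10) by $\Phi_k(x_k^+)$. This contradicts $\Phi_k(x_k^+)\le0$, so no such trial is rejected. Hence $\rho$ never exceeds $\max\{M,\zeta_2\rho_b,\zeta_2L_f\}$ and every inner loop is finite. In this case A2′ implies A2, and Theorem 2 applies directly.

Without a Lipschitz constant, $\rho_k$ may be unbounded. We then apply the free comparison point to a rejected trial. The idea of choosing a trial whose parameter lies in a prescribed interval is taken from [7, Section 5].

**Proposition 3.** *Assume A1, A2′, A3 and $\eta_{max}<1$. Then both assertions of Theorem 2 hold for every infinite sequence generated by Algorithm 1.*

**Proof.** Neither Lemma 1 nor the last paragraph of the proof of Theorem 2 uses A2, so only stationarity needs proof. Let $x_k\to x^*$ along an infinite index set $K$. If $\{\rho_k\}_{k\in K}$ has a bounded subsequence, the proof of Theorem 2 applies along it. Suppose therefore that $\rho_k\to\infty$ along $K$.

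Put $G=\max_{\Gamma^0}\|g\|$ and

$$
r(t)=\sup\{\,|f(z)-f(x)-\langle g(x),z-x\rangle| \;:\; x\in\Gamma^0,\ z\in\Gamma,\ \|z-x\|\le t\,\}.
$$

Since $g$ is uniformly continuous on a compact neighborhood of $\Gamma^0$, we have $r(t)=o(t)$ as $t\downarrow0$.

Fix $R>\max\{M,\rho_b\}$. For large $k\in K$, the parameter $\rho$ starts below $R$, ends above $\zeta_2R$ and grows by factors of at most $\zeta_2$. Hence some trial with $\rho\in[R,\zeta_2R]$ is rejected. For that trial $B=\rho I$, so $\Phi_k(x_k^+)\le0$ gives $\|x_k^+-x_k\|\le2G/R$. The right side of (10) is then at most $\Phi_k(x_k^+)+r(2G/R)$. Together with (9), this yields

$$
-\frac{r(2G/R)}{\mu(1-\delta)}\le Q_k(y)\le\langle g(x_k),y-x_k\rangle+\beta R\,\|y-x_k\|^2\qquad\text{for all }y\in\Gamma,
$$

where $\beta=\zeta_2(1+M)/2$. Letting $k\to\infty$ in $K$, we may replace $x_k$ by $x^*$ in the outer inequality, for every $R>\max\{M,\rho_b\}$.

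Given $d\in\mathcal B_\Gamma(x^*)$ and $\varepsilon>0$, take $y=x^*+t_jd_j$ and $R=\varepsilon/t_j$. Dividing by $t_j$ and letting $j\to\infty$ gives $0\le\langle g(x^*),d\rangle+\beta\varepsilon\|d\|^2$. Since $\varepsilon$ is arbitrary, $x^*$ is stationary. □

## 5. Conclusions

Under A1–A3 and $\eta_{max}<1$, both parts of the convergence theorem of [3] follow from inequality (6), which is the sum of the algorithm's two tests. The proof covers arbitrary closed sets, indefinite model matrices, inexact subproblem solutions and variable weights, and it requires only continuity of the gradient. A separate argument on rejected trials shows that both conclusions remain true when the bounds are imposed only on the quantities chosen freely by the user.
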